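\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{^{\mathtt{T}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{On the limits of verifiable second-order optimality conditions under rank assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Mangasarian-Fromovitz Constraint Qualification (MFCQ), one Lagrange multiplier certifies the second-order necessary condition on the critical subspace, provided that the rank of the active gradients increases by at most one near the minimizer. Behling, Haeser, Ramos and Viana proved this assuming a smooth singular value decomposition of the Jacobian, and Mascarenhas proved it in general. We show that if the rank may increase by two, then no efficiently checkable certificate of any kind can take the place of that multiplier, unless $\mathrm{NP}=\mathrm{coNP}$. The classical second-order necessary condition is coNP-hard to decide already for quadratic problems with MFCQ, strict complementarity and a two-dimensional critical subspace. Under MFCQ, we determine its complexity for all fixed bounds on the rank increase and on the number of degenerate constraints, with and without a smooth decomposition. It is decidable in polynomial time in the cases where one multiplier always suffices, and it is coNP-complete in all the others. Finally, under MFCQ and strict complementarity, and for a critical subspace of fixed dimension $s\geq2$, it can be tested to relative tolerance $\varepsilon$ in time $\varepsilon^{-(s-1)/2}$ times a polynomial. We prove that this exponent is optimal under the Strong Exponential Time Hypothesis.
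\end{abstract}

\noindent {\bf Keywords:} Nonlinear optimization, Second-order optimality conditions, Rank conditions, Singular value decomposition, Computational complexity.

\noindent {\bf AMS Classification:} 90C46, 90C30, 90C60

\section{Introduction}

This paper asks how far the rank assumptions used in second-order optimality conditions can be relaxed before the conditions become impossible to check. The question comes from algorithms. A solver can use an optimality condition as a stopping test only if it can recognize the points that satisfy it. When the Lagrange multiplier is not unique, the classical second-order condition chooses a different multiplier for each critical direction, and it is not clear how to test it. Much work has therefore gone into assumptions under which one multiplier serves for all directions.

We study the problem
\begin{equation}\label{problem}
\begin{array}{ll}
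\mbox{minimize} & f(x),\\
\mbox{subject to} & c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\leq0,\ i\in\mathcal I,
\end{array}
\end{equation}
with finitely many functions of class $C^2$ on $\R^n$. Throughout, $x^*$ is a Karush-Kuhn-Tucker (KKT) point satisfying the Mangasarian-Fromovitz Constraint Qualification (MFCQ), and the constraints that are inactive at $x^*$ have been discarded. The set $\Lambda$ of Lagrange multipliers is then a non-empty polytope. Let $J(x)$ be the Jacobian of the constraints, let $r:=\rank J(x^*)$, and let $C$ be the critical cone. For $\mu\in\Lambda$ put
\[
H_\mu(d):=d\tr\Big(\nabla^2f(x^*)+\sum_i\mu_i\nabla^2c_i(x^*)\Big)d,
\qquad F(d):=\max_{\mu\in\Lambda}H_\mu(d).
\]
The {\it basic second-order condition} (BSOC) asks that $F\geq0$ on $C$. It holds if $x^*$ is a local minimizer. The {\it strong} condition (SSOC) asks for one $\mu\in\Lambda$ with $H_\mu\geq0$ on $C$. The {\it weak} condition (WSOC) asks the same on the critical subspace $S:=\Ker J(x^*)$.

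Andreani, Mart\'{\i}nez and Schuverdt \cite{ams} conjectured that WSOC holds at a local minimizer if $\rank J(x)\leq r+1$ near $x^*$. Behling, Haeser, Ramos and Viana \cite{bhrv} proved this when $J$ has a smooth singular value decomposition (SVD), and they obtained SSOC if, in addition, at most one constraint is degenerate. Here an inequality is {\it degenerate} if its multiplier vanishes on all of $\Lambda$. Haeser \cite{haeser} treated a class of quadratic problems, and Mascarenhas \cite{mascarenhas} proved the full conjecture. Recently it was extended to a constraint qualification weaker than MFCQ \cite{ahrs}.

If the rank increases by two, the examples of Arutyunov \cite{arutyunov} and Anitescu \cite{anitescu} show that WSOC may fail. These examples rule out one particular certificate. They leave open that a few multipliers, or some other test, would verify BSOC equally well. This may even seem likely when the critical subspace is a plane, since $F(d)$ is then the value of a linear program depending on a single angle. We show that it is not so, and we locate the boundary for each of the hypotheses of \cite{bhrv}.

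\begin{definition}\label{def:svd}
A {\it smooth SVD} is a factorization $J(x)=U(x)\Sigma(x)V(x)\tr$ near $x^*$ with differentiable factors, in which $\Sigma(x)$ is diagonal with entries $\sigma_i(x)$ and the square matrices $U(x^*)$ and $V(x^*)$ have non-zero orthogonal columns. It is {\it ordered} if $\sigma_i(x)=0$ whenever $i>\rank J(x)$.
\end{definition}

The ordered version is \cite[Assumption 3.1]{bhrv}. The ordering turns out to matter, so we treat both versions. For integers $k,e\geq0$, let $\mathcal R(k,e)$ be the class of problems \eqref{problem}, with a KKT point $x^*$ satisfying MFCQ, for which
\begin{enumerate}
\item $\rank J(x)\leq r+k$ in a neighborhood of $x^*$, and
\item at most $e$ inequalities are degenerate.
\end{enumerate}
Thus $e=0$ is strict complementarity, under which $C=S$ and SSOC is WSOC. The case $e=1$ is the generalized strict complementarity of \cite{bt}. Let $\mathcal S(k,e)$ and $\mathcal O(k,e)$ be the subclasses with a smooth SVD and with an ordered smooth SVD, respectively.

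In statements about complexity, the input is the list of first and second derivatives at $x^*$, assumed rational, and $L$ is its bit length. Membership in the class is promised and need not be checked. We say that {\it quadratic growth} holds if $f(x)\geq f(x^*)+\alpha\|x-x^*\|^2$ for some $\alpha>0$ and all feasible $x$ near $x^*$.

\begin{theorem}\label{thm:main}
Fix $k$, $e$ and one of the three classes. Call the class tractable if it satisfies the corresponding condition:
\[
\begin{array}{l|l}
\mbox{class}&\mbox{condition}\\ \hline
\mathcal R(k,e)\quad\mbox{(rank assumption only)}&k+e\leq1\\
\mathcal S(k,e)\quad\mbox{(smooth SVD)}&k+e\leq2\mbox{ and }e\leq1\\
\mathcal O(k,e)\quad\mbox{(ordered smooth SVD)}&e\leq1
\end{array}
\]
\begin{enumerate}
\item[(a)] In a tractable class, BSOC is equivalent to SSOC and can be decided in polynomial time. In particular, SSOC holds at local minimizers.
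\item[(b)] In every other class, deciding BSOC is coNP-complete. Even when all functions are quadratic, it is NP-hard to distinguish points that violate BSOC from minimizers with quadratic growth. The class also contains minimizers with quadratic growth at which SSOC fails.
\end{enumerate}
\end{theorem}

The lower bound (b) is our main result. The hard problems in $\mathcal R(2,0)$ have a linear objective, coefficients from a fixed finite set, and a Jacobian of rank $n-2$. So the result for rank $n-1$ in \cite[Theorem 3.1]{bhrv} also lies on the boundary. Row-rank deficiency, the parameter of Baccari and Trad \cite{bt}, behaves differently: BSOC can be decided in polynomial time when this deficiency and $e$ are bounded by any constants (Theorem \ref{thm:conp}).

In practice one tests optimality up to a tolerance. Under strict complementarity, let $M$ be the maximum of $|H_\mu(d)|$ over $\mu\in\Lambda$ and unit vectors $d\in S$. An {\it $\varepsilon$-test} is an algorithm that accepts if BSOC holds and rejects if $F(d)<-\varepsilon M\|d\|^2$ for some $d\in S$.

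\begin{theorem}\label{thm:eps}
Fix $s\geq2$, and consider KKT points with MFCQ, strict complementarity and $\dim S=s$. For $\varepsilon\in(0,1)$ there is an $\varepsilon$-test that runs in time
\[
\varepsilon^{-(s-1)/2}\,\big(L+\log(1/\varepsilon)\big)^{O(1)}.
\]
If the Strong Exponential Time Hypothesis holds, then $(s-1)/2$ cannot be replaced by a smaller number.
\end{theorem}

The classical hardness results for local optimality \cite{mk,ps} concern linear constraints. There $H_\mu$ does not depend on $\mu$, and the difficulty comes from a critical cone with many degenerate constraints. In our problems the critical cone can be a plane, and the difficulty comes from the multiplier set. The closest technique is that of Pardalos and Vavasis \cite{pv}, who proved that global minimization of a quadratic function with one negative eigenvalue over a polytope is NP-hard. We use their idea of forcing many variables to be binary through one concave quadratic term. We implement it on a Klee-Minty cube, all of whose vertices are known to appear in a suitable planar projection \cite{ghot}. The algorithm in Theorem \ref{thm:eps} adapts the grid method of Vavasis \cite{vavasis}.

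Section \ref{sec:review} collects the known results that we use. Section \ref{sec:easy} proves the positive parts of Theorem \ref{thm:main}. Section \ref{sec:hard} constructs the hard problems and completes the proofs of both theorems. Section \ref{sec:final} discusses the scope of the results.

\section{Second-order optimality conditions}\label{sec:review}

We identify a quadratic form $B(d)$ with its symmetric bilinear form $B(d,d')$. Recall that MFCQ requires the gradients of the equalities to be independent, and requires a direction $d$ orthogonal to them with $\nabla c_i(x^*)\tr d<0$ for all $i\in\mathcal I$. The multiplier set is
\[
\Lambda=\{\mu:\ \nabla f(x^*)+J(x^*)\tr\mu=0,\ \mu_i\geq0\mbox{ for }i\in\mathcal I\}.
\]
Let $\mathcal D\subset\mathcal I$ be the set of degenerate inequalities. By averaging, some multiplier is positive on $\mathcal I\setminus\mathcal D$. Hence the critical cone is
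\[
C=\{d\in T:\nabla c_i(x^*)\tr d\leq0,\ i\in\mathcal D\},\qquad
T:=\{d:\nabla c_i(x^*)\tr d=0,\ i\notin\mathcal D\}.
\]
We have $S\subset C\subset T$ and $\dim T/S\leq e$. If $e\leq1$, then $T=C\cup-C$, so $C$ can be replaced by $T$ in both BSOC and SSOC.

\begin{theorem}[see \cite{bs}]
A local minimizer of \eqref{problem} that satisfies MFCQ is a KKT point and satisfies BSOC.
\end{theorem}

SSOC always implies BSOC. The converse was proved in \cite{bt} when $\Lambda$ is a segment and $e\leq1$, by means of the following lemma.

\begin{lemma}[Yuan \cite{yuan}]\label{lem:yuan}
If the maximum of two quadratic forms is non-negative on a finite-dimensional real vector space, then some convex combination of them is positive semidefinite.
\end{lemma}

In our notation, the necessity of SSOC is known for $\mathcal R(0,0)$ \cite{ams}, for $\mathcal R(0,1)$ \cite{abhs}, for $\mathcal O(1,1)$ \cite{bhrv} and for $\mathcal R(1,0)$ \cite{mascarenhas}. To describe how $H_\mu$ varies with $\mu$, we put
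\[
B_\nu:=\sum_i\nu_i\nabla^2c_i(x^*),\qquad
W:=\{B_\nu|_T:\ \nu\in\Ker J(x^*)\tr\}.
\]
Thus $W$ is a linear space of quadratic forms on $T$, and it contains $(H_\mu-H_{\mu'})|_T$ for all $\mu,\mu'\in\Lambda$.

Linear programming and linear algebra give, in polynomial time, the set $\mathcal D$, a multiplier $\bar\mu$, bases of $S$, $T$ and $W$, and the value $F(d)$ at a rational $d$. We need two further algorithms.

\begin{theorem}[Kozlov, Tarasov and Khachiyan \cite{ktk}]\label{thm:ktk}
For a convex quadratic program with linear constraints and rational data, one can decide in polynomial time whether it is feasible and bounded and, if it is, compute an exact minimizer.
\end{theorem}

\begin{theorem}[Grigoriev and Pasechnik \cite{gp}, extending Barvinok \cite{barvinok}]\label{thm:gp}
For fixed $N$, one can decide in polynomial time whether $N$ equations of degree at most two, with rational coefficients and any number of variables, have a common real solution.
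\end{theorem}

Theorem \ref{thm:gp} also covers inequalities. Indeed, $q\geq0$ can be written as $q=a^2$, and $q>0$ as $q=a^2$, $ab=1$, with new variables $a$ and $b$.

Finally, the Strong Exponential Time Hypothesis \cite{ip} states that for every $\varrho<2$ there is an $\omega$ such that satisfiability of formulas with $N$ variables and $\omega$ literals per clause cannot be decided in time $\varrho^N$ times a polynomial in the length of the formula.

\section{The tractable cases}\label{sec:easy}

We first translate the hypotheses into properties of $W$. For $k=1$ and $e=0$, the next lemma is due to Haeser \cite[Lemma 3]{haeser} and Mascarenhas \cite[Lemma 2]{mascarenhas}.

\begin{lemma}\label{lem:dim}
In $\mathcal R(k,e)$ we have $\dim W\leq(k+e)(k+e+1)/2$.
\end{lemma}

\begin{proof}
Take bases $\{\nu_i\}$ of $\Ker J(x^*)\tr$ and $\{w_j\}$ of $S$, and extend them to bases of the whole spaces. In these bases $J(x^*)$ has one invertible $r\times r$ block and is zero elsewhere. The Schur complement of that block in $J(x^*+\tau d)$ is $\tau\,[B_{\nu_i}(d,w_j)]_{ij}+o(\tau)$, and it has rank at most $k$. Dividing by $\tau$ and letting $\tau\to0$, we see that the linear forms $B_\nu(d,\cdot)|_S$ span a space of dimension at most $k$. Since $\dim T/S\leq e$, their counterparts on $T$ span a space of dimension at most $k+e$.

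Assume $W\neq\{0\}$, and let $Q$ be the map on $T$ whose components are a basis of $W$. We have shown that the largest rank $\ell$ of its derivative $DQ$ is at most $k+e$. This rank is attained on a dense open set, and we pick $d_0$ in that set with $Q(d_0)\neq0$. Since $DQ(d_0)d_0=2Q(d_0)\neq0$, there is a subspace $P$ of dimension $\ell$ that contains $d_0$ and on which $DQ(d_0)$ is injective.

By the constant rank theorem, $Q$ maps a neighborhood of $d_0$ into a manifold of dimension $\ell$, and $Q|_P$ is a local diffeomorphism into this manifold at $d_0$. Therefore $Q(d)\in Q(P)$ for all $d\in T$ near $d_0$. So a form in $W$ that vanishes on $P$ vanishes near $d_0$, and hence is zero. This gives $\dim W\leq\ell(\ell+1)/2$.
\end{proof}

\begin{lemma}\label{lem:types}
In a tractable class, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\dim W\leq1$;
\item[(ii)] every quadratic form in $W$ vanishes on $S$;
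\item[(iii)] $W=\spn\{\ell_1^2,\ell_2^2\}$ for two independent linear forms $\ell_1,\ell_2$ on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k+e\leq1$, Lemma \ref{lem:dim} gives (i). In the remaining cases there is a smooth SVD and $e\leq1$. Note that (i) or (iii) holds as soon as $W$ is contained in the span of two squares of linear forms.

Let $u_i$ and $v_i$ be the columns of $U$ and $V$. Omitted arguments are $x^*$. Let $I$ be the set of indices with $\sigma_i=0$ and $\nabla\sigma_i\neq0$, and put $\ell_i(d):=\nabla\sigma_i\tr d$. Near $x^*$, the rank of $J(x)$ is the number of non-zero $\sigma_i(x)$. Moving in a direction on which no $\ell_i$ with $i\in I$ vanishes, we get $|I|\leq k$.

Let $\nu\in\Ker J\tr$ and $w\in S$. If $\sigma_i\neq0$, then $\nu\tr u_i=v_i\tr w=0$. Hence, differentiating $\nu\tr J(x)w=\sum_i\sigma_i(x)(\nu\tr u_i(x))(v_i(x)\tr w)$ at $x^*$ in a direction $d$, we obtain
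\begin{equation}\label{eq:svd}
B_\nu(d,w)=\sum_{i\in I}(\nu\tr u_i)\,\ell_i(d)\,v_i\tr w.
\end{equation}
For $i\in I$, orthogonality gives $u_i\in\Ker J\tr$, and $B_i:=B_{u_i}/\|u_i\|^2$ satisfies $B_i(d,w)=\ell_i(d)\,v_i\tr w$.

Let $t$ be a linear form on $T$ with kernel $S$, so that $t=0$ if $T=S$. A symmetric form that vanishes on $T\times S$ is a multiple of $t^2$. By \eqref{eq:svd}, $W$ lies in the span of $t^2$ and the $B_i$. For each $i\in I$ there are two possibilities.
\begin{itemize}
\item If $\ell_i|_S=0$, then the quadratic form $B_i$ vanishes on $S$.
\item If $\ell_i|_S\neq0$, then the symmetry of $B_i$ on $S\times S$ gives $v_i\tr w=\alpha_i\ell_i(w)$ on $S$, for some $\alpha_i$. Then $B_i-\alpha_i\ell_i^2$ vanishes on $T\times S$, so $B_i\in\spn\{\ell_i^2,t^2\}$.
\end{itemize}
If the $\ell_i$ with $i\in I$ are all proportional, they all fall under the same possibility. Then either (ii) holds or $W\subset\spn\{\ell_i^2,t^2\}$. This settles $k\leq1$. If $k=2$ and $e=0$, then $T=S$ and $W\subset\spn\{\ell_i^2:i\in I\}$, which settles $\mathcal S(2,0)$.

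It remains to show that the $\ell_i$ are proportional for an ordered SVD, whatever the value of $k$. For such an SVD, $\sigma_i(x)=0$ implies $\sigma_j(x)=0$ for all $j>i$. Suppose that $\ell_i$ and $\ell_j$ are independent, where $i<j$ belong to $I$. Choose $d$ and $d'$ with $\ell_i(d)=\ell_j(d')=0$ and $\ell_j(d)=\ell_i(d')=1$. For small $\tau>0$, consider the segment with endpoints $x^*+\tau(d\pm d')$. On it $\sigma_i$ changes sign, while $\sigma_j=\tau+o(\tau)$ does not vanish. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Since $e\leq1$, we work on $T$. The algorithm tests (i) and (ii) of Lemma \ref{lem:types} by linear algebra. If both fail, then (iii) holds.

{\it Case (i).} The forms $H_\mu|_T$ fill a segment, whose endpoints $H'$ and $H''$ are found by two linear programs. BSOC says that $\max\{H',H''\}\geq0$, which implies SSOC by Lemma \ref{lem:yuan}. Theorem \ref{thm:gp} decides whether the system $H'(d)<0$, $H''(d)<0$ has a solution.

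{\it Case (ii).} We may assume $T=S\oplus\R d_0$ with $d_0\neq0$, since otherwise $W=\{0\}$. In coordinates on $S$,
\[
H_\mu(w+td_0)=w\tr Aw+2t\,b_\mu\tr w+a_\mu t^2,
\]
where $A$ is fixed and $a_\mu$, $b_\mu$ are affine in $\mu$. If BSOC holds, then $A$ is positive semidefinite, so $H_\mu(w+d_0)$ is convex in $w$ and affine in $\mu$. As $\Lambda$ is compact, the minimax theorem gives a $\mu$ with $H_\mu\geq0$ on $d_0+S$, and hence on $T$.

SSOC holds if and only if $A$ is positive semidefinite and the convex quadratic program
\[
\min\{w\tr Aw-a_\mu:\ Aw=b_\mu,\ \mu\in\Lambda\}
\]
is feasible with a non-positive value. Theorem \ref{thm:ktk} decides this.

{\it Case (iii).} Let $Z:=\Ker\ell_1\cap\Ker\ell_2$. This is the common kernel of the forms in $W$, so it has a rational basis that we can compute. The differences $H_\mu-H_{\bar\mu}$ are constant on each coset of $Z$. Hence BSOC fails if $H_{\bar\mu}$ is unbounded below on some coset, and linear algebra detects this. Otherwise, minimizing $H_\mu$ over each coset gives a quadratic form $\widehat H_\mu$ on the plane $T/Z$, which is affine in $\mu$. Both BSOC and SSOC are equivalent to the same conditions for the forms $\widehat H_\mu$.

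In the coordinates $y_i=\ell_i(d)$ we have $\widehat H_\mu(y)=a_\mu y_1^2+2by_1y_2+a'_\mu y_2^2$, with $b$ independent of $\mu$. Applied to $y=(\sqrt{t},\pm\sqrt{1-t})$, BSOC gives
\[
\max_{\mu\in\Lambda}\Big(a_\mu t+a'_\mu(1-t)-2|b|\sqrt{t(1-t)}\Big)\geq0
\quad\mbox{for all }t\in[0,1].
\]
The expression in parentheses is convex in $t$ and affine in $\mu$. By the minimax theorem, one $\mu$ makes it non-negative for all $t$. This is SSOC.

To decide SSOC we use rational coordinates on $T/Z$. In them the matrix of $\widehat H_\mu$ has diagonal entries $a,a'$ and off-diagonal entry $b$, all affine in $\mu$. It is positive semidefinite if and only if either $a=b=0\leq a'$, or $a>0$ and $(b/a)^2\leq a'/a$. The first possibility is a linear feasibility problem. For the second, homogenize $a,a',b$ to linear functions on the cone generated by $\Lambda\times\{1\}$. Since $\Lambda$ is bounded, this cone is described by the homogenized constraints of $\Lambda$. We must decide whether it contains a point with $a=1$ and $b^2-a'\leq0$. This is done by Theorem \ref{thm:ktk}.
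\end{proof}

In particular, the rank hypothesis can be deleted from Theorems 3.2 and 3.4 of \cite{bhrv}, because their SVD is ordered. We now show that, for fixed $k$ and $e$, a violation of BSOC has a short proof.

\begin{theorem}\label{thm:conp}
For fixed $k$ and $e$, deciding BSOC in $\mathcal R(k,e)$ belongs to coNP. For fixed $N$ and $e$, BSOC can be decided in polynomial time at KKT points with MFCQ, at most $e$ degenerate inequalities and $\dim\Ker J(x^*)\tr\leq N$.
\end{theorem}

\begin{proof}
In both settings $D:=\dim W$ is bounded by a constant, in the first one by Lemma \ref{lem:dim}. Let $Q:T\to\R^{D+1}$ have as components $H_{\bar\mu}$ and a basis of $W$. Then $H_\mu=g(\mu)\tr Q$ on $T$, for a rational affine map $g$. Put $\phi(y):=\max_{\mu\in\Lambda}g(\mu)\tr y$ and $P:=\{y:\phi(y)\leq-1\}$. By homogeneity, BSOC fails if and only if $Q(d)\in P$ for some $d\in C$.

The polyhedron $P$ is defined by one inequality for each vertex of $\Lambda$, and each of these has polynomial bit length. Hence $P$ is generated by points and rays of polynomial bit length \cite[Theorem 10.2]{schrijver}. By Carath\'eodory's theorem, each element of $P$ lies in a polyhedron $P'\subset P$ generated by at most $D+2$ of them.

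A certificate of failure is the list of generators of a $P'$ that meets $Q(C)$. To check it, we first verify by linear programming that $\phi\leq-1$ at the listed points and $\phi\leq0$ on the listed rays. This proves $P'\subset P$. We then decide whether $Q(d)\in P'$ for some $d\in C$. In coordinates on $T$, and with the weights of the generators as extra variables, this system has a bounded number of constraints of degree at most two. So Theorem \ref{thm:gp} applies.

In the second setting $\dim\Lambda\leq N$, so the vertices of $\Lambda$ can be listed in polynomial time. The generators of $P$ can then be listed as well, because $P$ lies in a space of bounded dimension. There are polynomially many candidate certificates, and we try them all.
\end{proof}

\section{The lower bounds}\label{sec:hard}

All our lower bounds come from one family of problems.

\begin{example}\label{ex:main}
Fix a rational $\theta\in(0,1/2)$ and integers $\omega\geq3$ and $p\geq1$. Let $\Psi$ be a formula in conjunctive normal form with exactly $\omega$ literals per clause, repetitions being allowed. Its $pm$ variables, where $m\geq2$, are indexed by pairs $(i,j)$ with $1\leq i\leq p$ and $1\leq j\leq m$. Put
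\[
\beta:=1-2\theta,\qquad \delta:=\frac{\beta^2}{\omega^2},\qquad
\lambda:=\frac{\delta\theta^{2m}}{12},\qquad \gamma:=\frac{\lambda\theta}{7p}.
\]
The vector $\xi$ collects real variables $b_{ij}$ for $1\leq j\leq m$, and $y_{ij}$, $w_{ij}$ for $1\leq j<m$. Given parameters $\tau_0$ and $t_i,\tau_i$ for $1\leq i\leq p$, we set
\[
y_{i0}:=0,\qquad w_{i0}:=-\delta\tau_0,\qquad y_{im}:=t_i,\qquad w_{im}:=\tau_i.
\]
Consider the following linear inequalities, for all pairs $(i,j)$ and all clauses:
\begin{align}
|b_{ij}|&\leq\tau_0,\label{c1}\\
|y_{ij}-\beta b_{ij}|&\leq(1-\beta)\tau_0+\theta y_{i,j-1},\label{c2}\\
\tau_0+2\theta y_{i,j-1}+\theta^2w_{i,j-1}&\leq w_{ij},\label{c3}\\
\tau_i&\leq5\tau_0,\label{c4}\\
2\tau_0&\leq\textstyle\sum(\tau_0\pm b_{ij}).\label{c5}
\end{align}
The sum in \eqref{c5} runs over the literals of the clause, with a minus sign for the negated ones. Each absolute value stands for two inequalities.

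For $x=(x_0,\dots,x_p)$, substitute $\tau_0=x_0^2$, $t_i=x_0x_i$ and $\tau_i=x_i^2$. The left side minus the right side of the $l$-th inequality becomes $q_l(x)+a_l\tr\xi$, where $q_l$ is a quadratic form. Our problem is
\begin{equation}\label{hard}
\begin{array}{ll}
\mbox{minimize}&z,\\
\mbox{subject to}&q_l(x)+a_l\tr\xi-z\leq0\quad\mbox{for all }l,
\end{array}
\end{equation}
in the variables $(x,\xi,z)$, and the point to be examined is the origin.
\end{example}

The idea is that, for $\tau_0=1$, the inequalities force $w_{ij}$ to be at least $y_{ij}^2$, up to a small error. The substitution imposes equality at $j=m$. This is possible only if every $b_{ij}$ is close to $\pm1$, and then \eqref{c5} says that $\Psi$ is satisfied. To make this precise, let $A$ be the matrix with rows $a_l\tr$, and put
\[
\Phi(x):=\inf_\xi\max_l\big(q_l(x)+a_l\tr\xi\big).
\]

\begin{lemma}\label{lem:structure}
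The origin is a KKT point of \eqref{hard} with MFCQ and strict complementarity. We have $C=S=\{(x,0,0):x\in\R^{p+1}\}$, and $F=2\Phi$ on this subspace. If $\Phi(x)>0$ for all $x\neq0$, then quadratic growth holds.
\end{lemma}

\begin{proof}
Increasing $z$ gives an MFCQ direction. Next, $A\xi\leq0$ implies $\xi=0$. Indeed, let all the parameters be zero. Then \eqref{c1} gives $b=0$, and \eqref{c2} gives $y=0$ by induction on $j$. Now \eqref{c3} reads $\theta^2w_{i,j-1}\leq w_{ij}$ with $w_{i0}=w_{im}=0$, which gives $w=0$.

By Stiemke's theorem of the alternative, the set
\[
\Lambda=\{\mu\geq0:\ A\tr\mu=0,\ \mathbf 1\tr\mu=1\}
\]
contains a positive vector. If $A\xi=z\mathbf 1$, then multiplying by this vector gives $z=0$, and so $\xi=0$. This identifies $S$. On $S$ we have $H_\mu=2\sum_l\mu_lq_l$, so $F=2\Phi$ by linear programming duality. In particular, $\Phi$ is continuous and homogeneous of degree two.

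If $\Phi$ is positive off the origin, then feasible points satisfy $\|x\|^2=O(z)$, because $z\geq\Phi(x)$. By the first paragraph, $\|\xi\|=O(\max_la_l\tr\xi)$, and at feasible points this is $O(z+\|x\|^2)=O(z)$. Quadratic growth follows.
\end{proof}

\begin{lemma}\label{lem:gap}
The problem \eqref{hard} has the following properties.
\begin{enumerate}
\item[(i)] If $\Psi$ is unsatisfiable, then $\Phi(x)\geq\gamma\|x\|^2$ for all $x$.
\item[(ii)] If $\Psi$ is satisfiable, then $\Phi(x)\leq-\gamma\|x\|^2$ for some $x$ with $x_0=1$ and $|x_i|\leq2$ for all $i$.
\item[(iii)] Let $x^+:=(1,\sqrt2,\dots,\sqrt2)$ and $x^-:=(1,-\sqrt2,\dots,-\sqrt2)$. For every $\Psi$ and every $\mu\in\Lambda$, we have $H_\mu(x^+)+H_\mu(x^-)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We first show that $\Phi(x)\geq\lambda$ when $x_0=1$. Suppose not. Then there are $\xi$ and parameters with $\tau_0=1$ and $\tau_i=t_i^2$ for which each of \eqref{c1}--\eqref{c5} is violated by at most $\lambda$. Fix $i$, drop it from the notation, and put
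\[
\pi_j:=1+\theta y_{j-1},\qquad \rho_j:=1+\lambda-|b_j|,\qquad \Delta_j:=w_j-y_j^2.
\]
By \eqref{c1} we have $\rho_j\geq0$, and by \eqref{c2},
\begin{equation}\label{eq:step}
|y_j|+\beta\rho_j\leq\pi_j+2\lambda.
\end{equation}
Since $2\lambda\leq\beta$, induction gives $\pi_j\leq2-\beta$ and $|y_j|\leq2$. Squaring \eqref{eq:step} therefore yields $y_j^2+\beta^2\rho_j^2\leq\pi_j^2+8\lambda$. On the other hand, \eqref{c3} gives $w_j\geq\pi_j^2+\theta^2\Delta_{j-1}-\lambda$. Hence
\[
\Delta_j\geq\theta^2\Delta_{j-1}+\beta^2\rho_j^2-9\lambda,\qquad j=1,\dots,m.
\]
We have $\Delta_0=-\delta$, $\Delta_m=0$ and $9/(1-\theta^2)\leq12$. Multiplying by $\theta^{2(m-j)}$ and summing, we get
\[
\beta^2\sum_{j=1}^m\theta^{2(m-j)}\rho_j^2\leq\delta\theta^{2m}+12\lambda=2\delta\theta^{2m}.
\]
So $\beta^2\rho_j^2\leq2\delta\theta^{2j}\leq\delta$, that is, $\rho_j\leq1/\omega$.

Thus $1-|b_{ij}|\leq1/\omega$ for all $i$ and $j$. Declare the variable $(i,j)$ true if $b_{ij}>0$. Some clause is false under this assignment, and for it the right side of \eqref{c5} is at most $1$. That inequality is then violated by at least $1>\lambda$, a contradiction.

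By homogeneity and continuity, $\Phi(x)\geq\lambda x_0^2$ for all $x$. By \eqref{c4}, we also have $x_i^2\leq\Phi(x)+5x_0^2\leq6\Phi(x)/\lambda$. Hence $\|x\|^2\leq7p\,\Phi(x)/\lambda$, which proves (i).

(iii) With $\tau_0=1$, consider the point
\begin{equation}\label{center}
b_{ij}=0,\qquad y_{ij}=0,\qquad w_{ij}=2\qquad(1\leq j\leq m),
\end{equation}
for which $t_i=0$ and $\tau_i=2$. It satisfies each of \eqref{c1}--\eqref{c5} with slack at least $\theta$. Its parameters are the averages of those of $x^+$ and $x^-$. So its vector $\xi$ satisfies $\frac12(q_l(x^+)+q_l(x^-))+a_l\tr\xi<0$ for all $l$. Multiplying by $\mu_l$, summing and using $A\tr\mu=0$, we obtain (iii).

(ii) Let $\tau_0=1$, let $b_{ij}=\pm1$ describe a satisfying assignment, and define
\[
y_{ij}:=b_{ij}(1+\theta y_{i,j-1}),\qquad w_{ij}:=y_{ij}^2-\delta\theta^{2j}\qquad(1\leq j\leq m).
\]
By induction, $|y_{ij}|\leq2$ and $1+\theta y_{i,j-1}\geq\beta$. Hence \eqref{c1}--\eqref{c3} hold with equality, and \eqref{c4}--\eqref{c5} hold. The parameters of this point satisfy $|t_i|\leq2$ and $\tau_i=t_i^2-12\lambda$.

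Take the convex combination of this point, with weight $1-\lambda$, and of \eqref{center}, with weight $\lambda$. All slacks are now at least $\lambda\theta$, and the new parameters $t_i'$, $\tau_i'$ satisfy
\[
\tau_i'-(t_i')^2=\lambda(1-\lambda)(t_i^2-12)+2\lambda\leq0.
\]
Raise $\tau_i'$ to $(t_i')^2\leq4$. This can only increase the slack in \eqref{c3}, and it leaves a slack of at least $1$ in \eqref{c4}. So $x=(1,t_1',\dots,t_p')$ satisfies $\Phi(x)\leq-\lambda\theta$ and $\|x\|^2\leq7p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Membership in coNP is part of Theorem \ref{thm:conp}. Every class that is not tractable contains one of
\[
\mathcal R(2,0),\qquad \mathcal R(1,1),\qquad \mathcal O(0,2),\qquad \mathcal S(3,0),\qquad \mathcal S(2,1).
\]
For each of these we reduce from 3-SAT, starting from \eqref{hard} with $p=1$, $\omega=3$ and $\theta=1/4$. In each case we construct, in polynomial time, a quadratic problem for which quadratic growth holds if $\Psi$ is unsatisfiable, BSOC fails if $\Psi$ is satisfiable, and SSOC always fails.

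{\it The class $\mathcal R(2,0)$.} By Lemma \ref{lem:structure}, $r=n-2$, so the rank increases by at most two. The three properties follow from Lemmas \ref{lem:structure} and \ref{lem:gap}. The coefficients of \eqref{hard} belong to a finite set that does not depend on $\Psi$.

{\it The classes $\mathcal R(1,1)$ and $\mathcal O(0,2)$.} For the first, add the constraint $-x_0\leq0$. For the second, add instead the two constraints $\pm x_1-2x_0\leq0$. Increasing $x_0$ and $z$ together gives an MFCQ direction. At the origin, the gradients of the objective and of the old constraints have no $x$-component. Hence the new constraints are degenerate, and the old multipliers are unchanged. The new critical cone contains the directions in Lemma \ref{lem:gap}(ii) and (iii), and the feasible set has only become smaller. So the three properties persist.

We now have $r=n-1$ and $r=n$, respectively. In the second case, take an ordinary SVD $J(0)=U_0\Sigma_0V_0\tr$. Let $U(\cdot)$ be $U_0$ with its $i$-th column replaced by $J(\cdot)v_i/\sigma_i$, for $i=1,\dots,n$. Then $J(\cdot)=U(\cdot)\Sigma_0V_0\tr$ is an ordered smooth SVD.

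{\it The class $\mathcal S(3,0)$.} We modify \eqref{hard} in three steps. The first makes the constraints depend on $x$ only through squares. Add a variable $x_2$, put $\psi:=x_2-x_0-x_1$, and replace $x_0x_1$ in every $q_l$ by
\[
\tfrac12(x_2^2-x_0^2-x_1^2)=x_0x_1+\psi(x_0+x_1)+\tfrac12\psi^2.
\]
Replace the objective by $z+R\psi^2$, where $R:=1+1/\gamma$. Let $\widetilde\Phi$ be defined like $\Phi$, but from the new forms. The proof of Lemma \ref{lem:structure} applies with $\widetilde\Phi+R\psi^2$ in place of $\Phi$. On the plane $\psi=0$ the forms $H_\mu$ are unchanged, so the failures of BSOC and SSOC persist. The coefficient of $x_0x_1$ in each $q_l$ is $0$ or $\pm1$. Hence, if $\Psi$ is unsatisfiable,
\begin{align*}
\widetilde\Phi(x)+R\psi^2
&\geq\gamma(x_0^2+x_1^2)-|\psi|\,|x_0+x_1|+\big(\tfrac12+\tfrac1\gamma\big)\psi^2\\
&\geq\tfrac\gamma2(x_0^2+x_1^2)+\tfrac12\psi^2,
\end{align*}
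and quadratic growth holds.

The constraints now read $Kv+D\,x^{(2)}\leq0$, where $v:=(\xi,z)$, $K:=[A,\,-\mathbf 1]$, $x^{(2)}:=(x_0^2,x_1^2,x_2^2)$, and $D$ has three columns. We claim that $[K,D]$ has full column rank. Since $(\tau_0,t_1,\tau_1)$ is an invertible linear function of $x^{(2)}$, a vector in the kernel corresponds to values of $\xi$, $z$ and the parameters for which every left side minus right side in \eqref{c1}--\eqref{c5} equals $z$. Then \eqref{c1} gives $b=0$ and $z=-\tau_0$, while \eqref{c2} with $j=1$ gives $z=-(1-\beta)\tau_0$. So $z=\tau_0=0$. Next, \eqref{c2} with $j=m$ gives $t_1=0$, and \eqref{c4} gives $\tau_1=0$. Finally $A\xi=0$, so $\xi=0$. This proves the claim.

In the second step we write $D=K\Gamma+\widetilde D$ with $K\tr\widetilde D=0$, and we use $v':=v+\Gamma x^{(2)}$ in place of $v$. The objective remains quadratic, and the vector of constraints becomes
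\[
c=Kv'+\widetilde D\,x^{(2)}.
\]
This change of variables is a diffeomorphism whose derivative at the origin is the identity. It therefore preserves MFCQ, $\Lambda$, $C$, the forms $H_\mu$ and quadratic growth. By the claim, $G:=\widetilde D\tr\widetilde D$ is invertible. Also $\mathbf 1\tr\widetilde D=0$, since $-\mathbf 1$ is a column of $K$.

The third step makes the columns of $\widetilde D$ orthogonal by adding redundant constraints. Given $\eta\in\mathbb Q^3$, put $\nu:=\widetilde DG^{-1}\eta$ and $\kappa:=1+\|\nu\|_\infty$. The two functions
\begin{equation}\label{eq:redundant}
(\kappa\mathbf 1\pm\nu)\tr c=\kappa\mathbf 1\tr Kv'\pm\eta\tr x^{(2)}
\end{equation}
are positive combinations of the constraints. Adding them as constraints preserves the feasible set, MFCQ, $C$ and the set of Lagrangian functions. It also preserves strict complementarity, since a small part of a positive multiplier can be moved to the new constraints.

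Because of the opposite signs in \eqref{eq:redundant}, the two new rows keep the columns of $\widetilde D$ orthogonal to those of $K$. They add $2\eta\eta\tr$ to the Gram matrix of $\widetilde D$. For each of the three pairs $i<j$, add the constraints \eqref{eq:redundant} for the vector $\eta$ with $\eta_i=1$, $\eta_j=-G_{ij}/2$ and remaining entry zero. This cancels the off-diagonal entries of $G$.

The Jacobian of the resulting problem has the form
\begin{equation}\label{eq:jac}
J=[\,2x_0d_0,\ 2x_1d_1,\ 2x_2d_2,\ K'\,].
\end{equation}
Here $K'$ is constant and has full column rank. The constant vectors $d_i$ are non-zero, mutually orthogonal, and orthogonal to the columns of $K'$. So $J$ has a smooth SVD with constant orthogonal factors $U$ and $V$. Its diagonal entries are the singular values of $K'$ and the three functions $2\|d_i\|x_i$. The rank increases by at most three. All three steps consist of rational linear algebra and take polynomial time.

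{\it The class $\mathcal S(2,1)$.} Add $-x_0\leq0$ to the last problem. As before, this constraint is degenerate and the three properties persist. Now $r=n-2$. The first column of \eqref{eq:jac} becomes $(2x_0d_0,-1)$, which never vanishes and is still orthogonal to the other columns. Taking it as a column of $U$, with diagonal entry $1$, we again have a smooth SVD.
\end{proof}

The problems constructed for $\mathcal R(1,1)$ show that the SVD assumption cannot be removed from the result on SSOC in \cite[Theorem 3.4]{bhrv}, although it can be removed from the result on WSOC \cite{mascarenhas}. By Theorem \ref{thm:main}(a), those arising from unsatisfiable formulas have no smooth SVD. So a Jacobian of rank $n-1$ need not have one.

Theorem \ref{thm:main}(b) applies to optimality conditions of any form. Call a condition {\it verifiable} if it holds exactly when some certificate of polynomial length is accepted by a fixed polynomial-time procedure. The certificate might be one rational multiplier, polynomially many of them, or something else.

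\begin{corollary}
Assume $\mathrm{NP}\neq\mathrm{coNP}$, and consider a class that is not tractable. A verifiable condition that holds at all minimizers with quadratic growth in this class must also hold at some point of the class that violates BSOC.
\end{corollary}

\begin{proof}
Otherwise the condition would hold for the problem constructed from $\Psi$ exactly when $\Psi$ is unsatisfiable. Unsatisfiability would then belong to NP.
\end{proof}

Since the hard problems are quadratic, their derivatives at $x^*$ determine them up to a constant in the objective. So it would not help to allow higher derivatives, or derivatives at nearby points. We finish with the approximate test.

\begin{proof}[Proof of Theorem \ref{thm:eps}]
For the algorithm, compute a rational orthogonal basis of $S$ whose vectors have lengths in $[1,2]$. Let $y\in\R^s$ be the coordinates of $d\in S$, so that $\|y\|\leq\|d\|$. By linear programming, compute the largest absolute value $M'$ of an entry of the matrix of $H_\mu$ in this basis, over all $\mu\in\Lambda$. Then $M'\leq4M$, and $F(y)+sM'\|y\|^2$ is convex, being a maximum of positive semidefinite forms. If $M'=0$, accept.

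Otherwise take a rational grid $Y$ of $O(\varepsilon^{-(s-1)/2})$ points such that every boundary point of $[-1,1]^s$ is within distance $\sqrt{\varepsilon/(8s)}$ of $Y$. For each $y'\in Y$, consider the convex problem
\[
\min\big\{F(y)+sM'\|y-y'\|^2:\ y\in[-1,1]^s\big\}.
\]
If BSOC holds, all these minima are non-negative. If $F(d)<-\varepsilon M\|d\|^2$, scale $d$ so that $y$ lies on the boundary of the cube. Then $F(y)<-\varepsilon M'/4$, and one of the minima is less than $-\varepsilon M'/8$. A convex function that can be evaluated in polynomial time can be minimized over a cube in time polynomial in the input length and in the number of digits required \cite[Section 4.3]{gls}. Computing each minimum within $\varepsilon M'/20$ separates the two cases.

For the lower bound, put $p:=s-1$ and suppose that an $\varepsilon$-test has exponent $\alpha$ with $0<\alpha<p/2$. Choose a rational $\theta<1/2$ so close to $1/2$ that $\varrho:=\theta^{-2\alpha/p}<2$. Fix any $\omega\geq3$. Given a formula with $N$ variables and $\omega$ literals per clause, add unused variables and form \eqref{hard} with $m=\max\{2,\lceil N/p\rceil\}$. By Lemma \ref{lem:structure}, this problem satisfies the hypotheses of the theorem.

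On $S$, each $H_\mu$ is a convex combination of the forms $2q_l$. Hence $M\leq M_0$ for an integer $M_0$ that depends only on $\omega$. Run the test with $\varepsilon:=\gamma/M_0$, which is a constant multiple of $\theta^{2m}$. By Lemma \ref{lem:gap} and the identity $F=2\Phi$, the test accepts exactly when the formula is unsatisfiable. Its running time is a polynomial times $\theta^{-2m\alpha}=O(\varrho^N)$. Since $\varrho<2$ does not depend on $\omega$, this contradicts the Strong Exponential Time Hypothesis.
\end{proof}

\section{Final remarks}\label{sec:final}

Conditions with a single multiplier were introduced because algorithms can check them. Within the classes studied here, and unless $\mathrm{NP}=\mathrm{coNP}$, nothing is lost by this restriction: BSOC has efficiently checkable certificates throughout a class precisely when one multiplier always suffices in that class. Under strict complementarity, the largest admissible increase of the rank is one in general and two with a smooth SVD. With an ordered smooth SVD there is no restriction.

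The margin $\gamma$ in our hard problems is exponentially small. By Theorem \ref{thm:eps}, for a critical subspace of fixed dimension and under strict complementarity, a relative margin that is only polynomially small can be detected in polynomial time. We have not determined the optimal cost of an $\varepsilon$-test when only the rank increase is bounded, or when a smooth SVD is available. Our results also concern the verification of a given point. For the complexity of searching for second-order stationary points under constraints, see \cite{kpp}.

\end{document}
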